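\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gr}{\operatorname{grad}}
\newtheorem{approach}{Approach}

\begin{document}
\title{Solving min-max problems with a small outer block at the zeroth-order cost of one inner problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Min-max problems at the cost of one inner problem}
\institute{}
\maketitle

\begin{abstract}
We study convex-concave min-max problems in which the outer variable has a small dimension $n_x$, while the inner variable has a large dimension $n_y$ and is accessible only through function values. The objective is smooth and strongly concave in the inner variable, with condition number $\kappa$. It may be non-smooth in the outer variable, and the coupling is arbitrary. The nested scheme for this problem uses $\widetilde O(n_xn_y\sqrt\kappa)$ function values, and the best known bound is $\widetilde O(n_y(n_x+\sqrt{n_x\kappa}))$. We give a randomized method that uses $\widetilde O((n_y+n_x^5)\sqrt\kappa)$ values and no gradients. For large $n_y$ the factor depending on $n_x$ disappears, and the whole saddle-point problem costs as much as one inner maximization. The method accelerates on a Moreau envelope of the dual function, using gradient estimates whose error is much longer than the gradient itself. This error is almost orthogonal to all the gradients that the outer player can produce, so it does not interact with the non-smoothness of the dual function.
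\end{abstract}

\section{Introduction}
The subject of this paper is the problem $\min_x\max_y f(x,y)$ with two blocks of very different kinds. The outer block $x\in\R^{n_x}$ is small, and $f$ is merely convex in it. The inner block $y\in\R^{n_y}$ is large, and $f$ is smooth and strongly concave in it, with condition number $\kappa$. The gradient in $y$ is not available. Gladin, Sadiev, Gasnikov, Dvurechensky, Beznosikov and Alkousa \cite{mixed} studied this problem with a mixed oracle, which supplies subgradients in $x$ and values of $f$.

Such problems arise when a few parameters are tuned against a high-dimensional perturbation of a black-box model. They also arise when a black-box objective is optimized under a few constraints, with $x$ as the vector of multipliers. A single inner maximization already takes $\widetilde O(n_y\sqrt\kappa)$ values with an accelerated gradient-free method \cite{nesspok,ardd}.\footnote{The notation $\widetilde O$ hides powers of the logarithm $\ell$ defined in \eqref{eq:ell}.} The basic question is how much more has to be paid for not knowing the optimal $x$.

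The method of \cite{mixed} runs Vaidya's cutting-plane method \cite{vaidya} in $x$ and solves an inner problem for every cut, which multiplies the cost by $n_x$. Nested first-order schemes of the same type are analyzed in \cite{smalldim}. Fomin and Gasnikov \cite{fg} recently showed that $\widetilde O(n_x+\sqrt{n_x\kappa})$ gradients in the large block suffice. With finite differences, their method reduces the overhead to $\sqrt{n_x}$ when $\kappa\ge n_x$. To our knowledge this is the best known bound. Gradient counts independent of $n_x$ are known if $f$ is strongly convex in $x$ and the coupling is smooth \cite{fg,nonlinear}, but they grow polynomially with the strength of the coupling.

We show that no multiplicative overhead is needed: $\widetilde O((n_y+n_x^5)\sqrt\kappa)$ values suffice, and the first-order oracle is never called. The leading term cannot be improved without improving zeroth-order optimization of a single smooth strongly concave function, since $f$ may be independent of $x$. For that problem, deterministic methods with bounded queries need $\Omega(n_y\sqrt\kappa)$ values when $\kappa\le(n_y/\ln(en_y))^{2/3}$ \cite{wu}. Further lower bounds for exact values are given in \cite{dorn}.

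Our approach exchanges the loops and maximizes a Moreau envelope of the non-smooth function $\min_x f(x,\cdot)$. It rests on two observations. First, convexity in $x$ and smoothness in $y$ force the map $x\mapsto\nabla_yf(x,y)$ to be almost affine. If the parameter of the envelope is large, this lets us find a good response $x$ to a given $y$ from $\widetilde O(n_x^2)$ values, without estimating any gradient accurately. Second, a large parameter makes the envelope badly conditioned, but the extra iterations can be made proportionally cheaper. A gradient estimate built from few random directions has a long error, and the envelope reacts to this error only through the curvature of $f$ in $y$.

Several ingredients come from earlier work. Random directions are known to feel average rather than maximal curvature \cite{nesstich,yue}, and to preserve low-dimensional families of vectors \cite{sarlos,bw}. Cuts from finite differences at a random point were used in \cite{lsv}, and approximately convex functions are treated in \cite{hu,cholewa,belloni}. The outer iteration is that of accelerated random search \cite{nesspok}, with a relative error criterion in the spirit of \cite{ms}.

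Section~\ref{sec:main} states the assumptions and the main theorem. It then describes the gradient approximation, the cutting-plane step, the choice of the outer variable and the accelerated method, and ends with the analysis of the whole approach. Auxiliary statements are proved in the appendix.

\begin{table}[H]
\caption{Main results}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||l||c|c||}
\hline\hline
 & \multicolumn{2}{c||}{\bfseries Oracle Complexity}\\
 & 1-st order & 0-th order\\
\hline\hline
Nested scheme \cite{mixed} & $\widetilde O(n_x)$ & $\widetilde O(n_xn_y\sqrt\kappa)$\\
Method of \cite{fg} with finite differences & $\widetilde O(n_x)$ & $\widetilde O\big(n_y(n_x+\sqrt{n_x\kappa})\big)$\\
\hline
Theorem~\ref{th:main} & $0$ & $\widetilde O\big((n_y+n_x^{5/2}n_y^{1/2}+n_x^{7/2})\sqrt\kappa\big)$\\
Theorem~\ref{th:main} for $n_y\ge n_x^5$ & $0$ & $\widetilde O(n_y\sqrt\kappa)$\\
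\hline\hline
\end{tabular}
\end{table}

\section{Solving Min-Max Saddle-Point Problems}\label{sec:main}
We deal with the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\max_{y\in\R^{n_y}}f(x,y),\qquad \X\subset\R^{n_x},
\end{equation}
where a call of the zeroth-order oracle returns the exact value of $f$ at a point of $\X\times\R^{n_y}$. Put
\[
g(x)=\max_{y\in\R^{n_y}}f(x,y),
\]
and let $y(x)$ be the maximizer. We call a random pair $(\hat x,\hat y)$ an \emph{$(\varepsilon,\sigma)$-saddle point} if
\[
g(\hat x)-\min_{x\in\X}f(x,\hat y)\le\varepsilon
\]
with probability at least $1-\sigma$. This inequality implies $g(\hat x)-\min_\X g\le\varepsilon$. All norms are Euclidean, and $\mathcal B_r$ is the ball of radius $r$ centered at the origin.

\subsection{Small dimension of the outer problem}
We work in the function class of \cite[Section 3.1]{mixed}:
\begin{enumerate}
\item $\X$ is a known convex body, that is, a convex compact set with interior points;
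\item $f$ is continuous, and $f(\cdot,y)$ is convex for every $y$;
\item $f(x,\cdot)$ is $\mu$-strongly concave with an $L$-Lipschitz gradient for every $x\in\X$.
\end{enumerate}
Let $\kappa=L/\mu$. The method is given $L$, $\mu$ and a number
\begin{equation}\label{eq:B}
B\ge\max_{x\in\X}g(x)-\min_{x\in\X}f(x,0).
\end{equation}
For $\varepsilon>0$, $\sigma\in(0,1)$ and a large absolute constant $C$, put
\begin{equation}\label{eq:ell}
\ell=\Big\lceil C\ln\Big(n_x+n_y+\kappa+\frac B\varepsilon+\frac1\sigma\Big)\Big\rceil .
\end{equation}

\begin{approach}\label{appr}
A Moreau envelope of $\min_xf(x,\cdot)$ is maximized by an accelerated method with random gradient estimates (Algorithm~\ref{alg:main}). At each iteration the variable $x$ is chosen by a center-of-gravity method (Algorithm~\ref{alg:resp}), whose cuts are computed from function values (Algorithm~\ref{alg:cut}).
\end{approach}

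\begin{theorem}\label{th:main}
Approach~\ref{appr} finds an $(\varepsilon,\sigma)$-saddle point of problem \eqref{eq:problem} with no calls to the first-order oracle and
\begin{equation}\label{eq:bound}
O\Big(\ell\,\sqrt{\kappa\,(n_y+n_x^5\ell^6)(n_y+n_x^2\ell^2)}\Big)
\end{equation}
calls to the zeroth-order oracle. In particular, for $n_y\ge n_x^5\ell^6$ the number of calls is $O(n_y\sqrt\kappa\,\ell)$.
\end{theorem}

\begin{remark}
Up to logarithms, \eqref{eq:bound} improves on \cite{mixed} for $n_y\gg n_x^3$ and on \cite{fg} for $n_y\gg n_x^4$. We do not claim that the exponent $5$ is optimal, and we make no attempt to reduce the constants. As in \cite{fg}, only oracle calls are counted. Centers of gravity and covariance matrices of known bodies in $\R^{n_x}$ are regarded as computable.
\end{remark}

Theorem~\ref{th:main} is proved in the paragraph \emph{Analysis of Approach~\ref{appr}}, after the algorithms have been described.

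\subsubsection{Parameters and the envelope}
From now on $n=n_x$ and $d=n_y$. We set
\begin{gather*}
\alpha=10^{-4},\qquad \delta=\varepsilon e^{-\ell/2},\qquad \lambda=C_1n^3\ell^4L,\qquad \omega=L\sqrt{\delta/\lambda},\qquad m_0=\lceil C_2n\ell\rceil,\\
m=m_0+n^2\ell^2+\Big\lceil\frac{5000\,dL}{\lambda}\Big\rceil,\quad \beta=1+\frac dm,\quad \theta=\sqrt{\frac{\mu}{10\beta\lambda}},\quad N=\Big\lceil\frac{2\ell}{\theta}\Big\rceil .
\end{gather*}
Here $C_1=10^{13}$, and the absolute constant $C_2$ comes from Lemma~\ref{lem:sketch}. Note that $\lambda\ge2500\beta L$. The constant $C$ is chosen last, so that $\ell$ exceeds any absolute constant needed below and
\begin{equation}\label{eq:poly}
n,\ d,\ \kappa,\ \lambda/\mu,\ B/\varepsilon,\ 1/\sigma,\ 1/\theta,\ N\ \le\ e^{\ell/100}.
\end{equation}
This is possible because each of these quantities is bounded by a fixed polynomial in $\ell$ and in the argument of the logarithm in \eqref{eq:ell}.

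A convex body $K\subset\R^n$ is \emph{isotropic} if the uniform distribution on it has mean $0$ and covariance $I$. For such a body and every unit vector $b$,
\begin{equation}\label{eq:iso}
\mathcal B_1\subseteq K\subseteq\mathcal B_{n+1},\qquad
\frac{\vol\{x\in K:\ip bx\ge1/4\}}{\vol K}\ge\frac1e-\frac14>0.1;
\end{equation}
see \cite{kls} and \cite{bv}, respectively. Our assumptions are invariant under affine changes of $x$, so we take $\X$ to be isotropic. The method works on the slightly smaller body $\X_0=(1-e^{-\ell})\X$.

By Sion's theorem and strong concavity, $f$ has a saddle point $(x_*,y_*)$ on $\X_0\times\R^d$. Denote its value by $g_*$. Then $y_*=y(x_*)$, and $f(x,y_*)\ge g_*$ on $\X_0$. From \eqref{eq:B} and strong concavity,
\begin{equation}\label{eq:yx}
|g(x)-g(x')|\le B,\qquad \mu\|y(x)\|^2\le2B\qquad(x,x'\in\X).
\end{equation}
The envelope $\Phi$ is defined by
\[
P(x,y)=\max_{u\in\R^d}\Big\{f(x,y+u)-\frac\lambda2\|u\|^2\Big\},\qquad \Phi(y)=\min_{x\in\X_0}P(x,y).
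\]
The function $P(\cdot,y)$ is convex, being a maximum of convex functions. When $y$ is fixed, we write
\[
\psi(x)=f(x,y),\qquad v(x)=\nabla_yf(x,y),\qquad s(x)=\sqrt{\|v(x)\|^2+\lambda\delta}.
\]
Observe that $\omega\le(L/\lambda)s(x)\le\alpha s(x)/2$. Assumption 3 gives
\begin{equation}\label{eq:two}
-\frac L2\|u\|^2\le f(x,y+u)-\psi(x)-\ip{v(x)}u\le-\frac\mu2\|u\|^2 .
\end{equation}
We call $y$ \emph{admissible} if $B+\mu\|y\|^2\le e^\ell\delta$.

\begin{lemma}\label{lem:basic}
For all $x\in\X$ and $y,w\in\R^d$:
\begin{enumerate}
\item[(a)] $\psi(x)+\dfrac{\|v(x)\|^2}{2(\lambda+L)}\le P(x,y)\le g(x)$;
\item[(b)] $P(x,w)\le\psi(x)+\ip{v(x)}{w-y}+\dfrac{\|v(x)\|^2}{2\lambda}$;
\item[(c)] $\Phi(y)\le g_*-\dfrac\mu4\|y-y_*\|^2$;
\item[(d)] if $y$ is admissible, then $\|v(x)\|^2\le4\kappa Le^\ell\delta$ and $\max_\X g-\min_\X\psi\le3\kappa e^\ell\delta$.
\end{enumerate}
\end{lemma}

The next lemma takes the place of an assumption on the coupling. It says that $v$ can deviate from an affine map only where $\psi$ does.

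\begin{lemma}\label{lem:affine}
Let $x,x'\in\X$, $t\in[0,1]$ and $z=(1-t)x+tx'$. Then
\[
\|(1-t)v(x)+tv(x')-v(z)\|^2\le2L\big[(1-t)\psi(x)+t\psi(x')-\psi(z)\big].
\]
\end{lemma}

\subsubsection{Gradient approximation}
Draw independent vectors $\xi_1,\dots,\xi_k\sim\mathcal N(0,I_d)$, put $\tau=\omega/(L\max_j\|\xi_j\|^3)$, and define
\begin{equation}\label{eq:grad}
\gr_k(x,y)=\frac1k\sum_{j=1}^k\frac{f(x,y+\tau\xi_j)-f(x,y)}{\tau}\,\xi_j .
\end{equation}
This takes $k+1$ values. Every use of \eqref{eq:grad} draws new vectors. For $k\ll d$, the error of the estimate is about $\sqrt{d/k}$ times longer than the gradient. We need it to be small only when tested against the set
\[
\mathcal A=\big\{t_1v(x_1)+t_2v(x_2)+t_3v(x_3):\ x_i\in\X_0,\ |t_i|\le1\big\}.
\]

\begin{definition}
The estimate $\hat v=\gr_k(x,y)$ is \emph{accurate} if $\|\hat v\|\le5\sqrt{1+d/k}\;s(x)$ and
\begin{equation}\label{eq:acc}
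|\ip a{\hat v-v(x)}|\le\alpha\,(\|a\|+\omega)\,s(x)\qquad\text{for all }a\in\mathcal A .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:sketch}
Let $x\in\X_0$ and $\hat v=\gr_k(x,y)$. Then
\[
\|\E\hat v-v(x)\|\le\omega,\qquad \E\|\hat v\|^2\le4(1+d/k)\,s(x)^2 .
\]
If $y$ is admissible and $k\ge m_0$, then $\hat v$ is accurate with probability at least $1-e^{-\ell}$.
\end{lemma}

\subsubsection{A cutting plane for an almost convex function}
The functions from which we compute cuts are convex only up to an additive error $\Delta$. The following procedure looks for a point at which finite differences certify their own accuracy.

\begin{algorithm}[H]
\caption{$\mathrm{Cut}(K,\varphi,\Delta)$}\label{alg:cut}
\begin{algorithmic}[1]
\State Pass to coordinates in which $K$ is isotropic. Set $h=10^{-7}n^{-3/2}\ell^{-3}$.
\For{at most $5\ell$ trials}
\State Draw $z$ uniformly from $\mathcal B_{1/8}$ and an independent, uniformly random orthonormal basis $b_1,\dots,b_n$.
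\State Compute $D_i^\pm=\varphi(z\pm hb_i)-\varphi(z)$ and
\[
q=\sum_{i=1}^n\frac{D_i^+-D_i^-}{2h}\,b_i,\qquad W=\frac1{2h}\Big(\sum_{i=1}^n(D_i^++D_i^-+4\Delta)^2\Big)^{1/2}.
\]
\State Accept the trial and leave the loop if
\[
\varphi(z)\ge\varphi(0)-2\Delta\quad\text{and}\quad W\le\frac{\|q\|}{8(n+2)}+\frac{6\sqrt n\,\Delta}{h}.
\]
\EndFor
\State Set $b=q/\|q\|$. If $q=0$ or no trial was accepted, take any unit vector $b$.
\State {\bf Output:} $K'=\{x\in K:\ip bx\le1/4\}$, in the original coordinates.
\end{algorithmic}
\end{algorithm}

The procedure evaluates $\varphi$ at $O(n\ell)$ points of $K$. By \eqref{eq:iso}, always $\vol K'\le0.9\vol K$.

\begin{lemma}\label{lem:cut}
Let $c$ be the center of gravity of $K$. Suppose that $|\varphi-\bar\varphi|\le\Delta$ on $K$, where $\Delta>0$, $\bar\varphi$ is convex and $\sup_K\bar\varphi-\inf_K\bar\varphi\le e^{2\ell}\Delta$. Then, with probability at least $1-e^{-\ell}$,
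\[
\bar\varphi(x)\ge\bar\varphi(c)-2\cdot10^8n^3\ell^3\Delta\qquad\text{for all }x\in K\setminus K'.
\]
\end{lemma}

\subsubsection{Choice of the outer variable}
We minimize $P(\cdot,y)$ only up to a small relative error.

\begin{definition}
A point $x\in\X_0$ is a \emph{response} to $y$ if
\begin{equation}\label{eq:resp}
\psi(x)+\frac{399}{400}\cdot\frac{\|v(x)\|^2}{2\lambda}\le\Phi(y)+\delta .
\end{equation}
\end{definition}

A natural cut at a point $c$ would come from the convex function $f(\cdot,y+v(c)/\lambda)$, but computing $v(c)$ takes $d$ values. A rough estimate $\hat v$ cannot be substituted into this function, because $y+\hat v/\lambda$ is too far from $y$. We use the linearization $\psi+\ip{v(\cdot)}{\hat v}/\lambda$ instead. It is almost convex by Lemma~\ref{lem:affine} and \eqref{eq:acc}, and it can be evaluated from two values of $f$.

\begin{algorithm}[H]
\caption{$\mathrm{Response}(y)$}\label{alg:resp}
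\begin{algorithmic}[1]
\State $K_0=\X_0$.
\For{$j=0,\dots,20n\ell-1$}
\State Let $c_j$ be the center of gravity of $K_j$, and let $\hat v=\gr_{m_0}(c_j,y)$.
\State With $\tau=\lambda\delta/(\|\hat v\|^2+\lambda\delta)$, define
\[
\varphi(x)=f(x,y)+\frac{f(x,y+\tau\hat v/\lambda)-f(x,y)}{\tau}.
\]
\State Set $T_j=\varphi(c_j)-f(c_j,y)+\delta$ and $S_j=f(c_j,y)+\frac{1-10\alpha}2\,T_j$.
\State $K_{j+1}=\mathrm{Cut}(K_j,\ \varphi,\ \ell LT_j/\lambda)$.
\EndFor
\State {\bf Output:} the point $c_j$ with the smallest $S_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:resp}
Algorithm~\ref{alg:resp} makes $O(n^2\ell^2)$ oracle calls. If $y$ is admissible, it returns a response to $y$ with probability at least $1-e^{-\ell/2}$.
\end{theorem}

\subsubsection{Accelerated method with rough gradient estimates}
The gradient of $\Phi$ is only $\lambda$-Lipschitz, so the usual ascent lemma would require a step size of order $1/(\beta\lambda)$ along $\gr_m$. The next theorem shows that the step size $1/\lambda$ is safe, and that it gains almost as much as a step along the exact gradient. This is what removes the factor depending on $n$.

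\begin{theorem}\label{th:ascent}
Let $x$ be a response to $y$, and let $\hat v=\gr_m(x,y)$ be accurate. Then
\[
\Phi\Big(y+\frac{\hat v}\lambda\Big)\ge\psi(x)+\frac{0.9\,\|v(x)\|^2}{\lambda}-15\delta .
\]
\end{theorem}

\begin{algorithm}[H]
\caption{Accelerated method with rough gradient estimates}\label{alg:main}
\begin{algorithmic}[1]
\State $w_0=z_0=0\in\R^d$.
\For{$k=0,\dots,N-1$}
\State $y_k=(w_k+\theta z_k)/(1+\theta)$.
\State $x_k=\mathrm{Response}(y_k)$, \quad $\hat v_k=\gr_m(x_k,y_k)$.
\State $w_{k+1}=y_k+\hat v_k/\lambda$.
\State $z_{k+1}=(1-\theta)z_k+\theta y_k+(2\theta/\mu)\,\hat v_k$.
\EndFor
\State {\bf Output:} $\hat y=w_N$ and $\hat x=\mathrm{Response}(w_N)$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis of Approach~\ref{appr}}
We now prove Theorem~\ref{th:main}. The potential is
\[
\Psi_k=g_*-\Phi(w_k)+\frac\mu4\|z_k-y_*\|^2 .
\]
By \eqref{eq:B} and \eqref{eq:yx}, $\Psi_0\le2B$. By Lemma~\ref{lem:basic}(c), the points $w_k$ and $z_k$, and hence $y_k$, lie within distance $\sqrt{4\Psi_k/\mu}$ of $y_*$. Thus $\mu\|y_k\|^2$ and $\mu\|w_k\|^2$ are at most $8\Psi_k+4B$. By \eqref{eq:poly}, both points are admissible whenever $\Psi_k\le\varepsilon e^{\ell/4}$.

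\medskip\noindent\emph{One iteration.}
Condition on everything that happens before $\hat v_k$ is drawn, and suppose that $y_k$ is admissible and $x_k$ is a response to it. We omit the index $k$ and write
\[
v=\nabla_yf(x,y),\qquad M=f(x,y)+\frac{\|v\|^2}{2\lambda},\qquad \bar z=(1-\theta)z+\theta y .
\]
Lemma~\ref{lem:sketch} and the choice of $\theta$ give
\begin{align*}
\frac\mu4\E\|z_{k+1}-y_*\|^2
&=\frac\mu4\|\bar z-y_*\|^2+\theta\ip{\E\hat v}{\bar z-y_*}+\frac{\theta^2}\mu\E\|\hat v\|^2\\
&\le\frac\mu4\Big(1+\frac\theta2\Big)\|\bar z-y_*\|^2+\theta\ip v{\bar z-y_*}+\frac{2\theta\omega^2}\mu+\frac{0.4\|v\|^2}\lambda+0.4\delta .
\end{align*}
Here $2\theta\omega^2/\mu\le2\kappa\delta$. By convexity of the squared norm,
\[
\frac\mu4\Big(1+\frac\theta2\Big)\|\bar z-y_*\|^2\le\Big(1-\frac\theta2\Big)\frac\mu4\|z-y_*\|^2+\frac{\theta\mu}2\|y-y_*\|^2 .
\]
Lemma~\ref{lem:basic}(b) gives $\ip v{y-w}\le M-\Phi(w)$. From $f(x,y_*)\ge g_*$ and \eqref{eq:two} we get $\ip v{y-y_*}\le M-g_*-\frac\mu2\|y-y_*\|^2$. Since $\theta(z-y)=y-w$,
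\begin{align*}
\theta\ip v{\bar z-y_*}&=\theta\ip v{y-y_*}+(1-\theta)\ip v{y-w}\\
&\le M-g_*+(1-\theta)\big(g_*-\Phi(w)\big)-\frac{\theta\mu}2\|y-y_*\|^2 .
\end{align*}
Put $U=g_*-M-0.4\|v\|^2/\lambda+15\delta$. The three displays add up to
\begin{equation}\label{eq:step}
U+\frac\mu4\E\|z_{k+1}-y_*\|^2\le\Big(1-\frac\theta2\Big)\Psi_k+18\kappa\delta .
\end{equation}
If $\hat v_k$ is accurate, then $0\le g_*-\Phi(w_{k+1})\le U$ by Theorem~\ref{th:ascent}. This event has positive probability and $U$ does not depend on $\hat v_k$, so $U\ge0$. Hence the left side of \eqref{eq:step} is at least $\E[\Psi_{k+1}\mathbf 1\{\hat v_k\text{ is accurate}\}]$.

\medskip\noindent\emph{All iterations.}
Let $G_k$ be the event that, for every $j<k$, we have $\Psi_j\le\varepsilon e^{\ell/4}$, the point $x_j$ is a response to $y_j$, and $\hat v_j$ is accurate. Induction with \eqref{eq:step} yields
\begin{equation}\label{eq:rate}
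\E[\Psi_k\mathbf 1_{G_k}]\le2Be^{-\theta k/2}+\frac{36\kappa\delta}\theta .
\end{equation}
The right side is at most $\varepsilon e^{\ell/50}$. By Markov's inequality, Theorem~\ref{th:resp} and Lemma~\ref{lem:sketch},
\[
\mathbb P(G_k\setminus G_{k+1})\le e^{-\ell/5}+e^{-\ell/2}+e^{-\ell}.
\]
So $G_N$ fails with probability at most $3Ne^{-\ell/5}\le\sigma/3$.

For $k=N$, the right side of \eqref{eq:rate} is at most $37\delta e^{\ell/50}$. Thus the event $G_N\cap\{\Psi_N>\delta e^{\ell/10}\}$ has probability at most $\sigma/3$. Outside these two bad events $w_N$ is admissible, and the last call of Algorithm~\ref{alg:resp} fails with probability at most $\sigma/3$. Consequently, with probability at least $1-\sigma$, the point $\hat x$ is a response to $\hat y$ and $\rho=\|\hat y-y_*\|$ satisfies
\begin{equation}\label{eq:rho}
\mu\rho^2\le4\varepsilon e^{-2\ell/5}.
\end{equation}

\medskip\noindent\emph{The gap.}
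Assume this event, and let $v=\nabla_yf(\hat x,\hat y)$. By \eqref{eq:resp} and concavity,
\[
f(\hat x,\hat y)+\frac{0.49\|v\|^2}\lambda-\delta\le g_*\le f(\hat x,y_*)\le f(\hat x,\hat y)+\frac{\|v\|^2}{4\lambda}+\lambda\rho^2 .
\]
Hence $\|v\|^2\le5\lambda(\delta+\lambda\rho^2)$. By \eqref{eq:two}, \eqref{eq:poly} and \eqref{eq:rho},
\[
g(\hat x)\le f(\hat x,\hat y)+\frac{\|v\|^2}{2\mu}\le g_*+\delta+\frac{5\lambda}{2\mu}(\delta+\lambda\rho^2)\le g_*+\frac\varepsilon2 .
\]
Now take any $x\in\X$. Since $(1-e^{-\ell})x\in\X_0$ and $f(0,y_*)\le g_*+B$, convexity gives $f(x,y_*)\ge g_*-2e^{-\ell}B$. By \eqref{eq:yx}, $\|\nabla_yf(x,y_*)\|\le L\|y_*-y(x)\|\le L\sqrt{8B/\mu}$. Therefore
\[
f(x,\hat y)\ge g_*-2e^{-\ell}B-\kappa\sqrt{8B\mu\rho^2}-\frac\kappa2\mu\rho^2\ge g_*-\frac\varepsilon2 ,
\]
and the gap is at most $\varepsilon$.

\medskip\noindent\emph{Oracle complexity.}
An iteration makes $m+1+O(n^2\ell^2)=O(m)$ calls. The total is
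\[
O(Nm)=O\Big(\ell\sqrt{\kappa\cdot\frac{\lambda m}L\cdot(m+d)}\Big).
\]
Since $\lambda m/L=O(d+n^5\ell^6)$ and $m+d=O(d+n^2\ell^2)$, this is \eqref{eq:bound}. Theorem~\ref{th:main} is proved. \qed

\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:basic}}
The inequality $P\le g$ is clear. The other inequality in (a), and (b), follow by inserting \eqref{eq:two} into the definition of $P$ and maximizing over $u$.

Since $y_*$ maximizes $f(x_*,\cdot)$ and $\lambda\ge\mu$,
\[
\Phi(y)\le P(x_*,y)\le g_*-\frac\mu2\min_u\big\{\|y+u-y_*\|^2+\|u\|^2\big\}=g_*-\frac\mu4\|y-y_*\|^2 ,
\]
which is (c).

If $y$ is admissible, then $\mu\|y-y(x)\|^2\le2\mu\|y\|^2+4B\le4e^\ell\delta$ by \eqref{eq:yx}. Smoothness gives $\|v(x)\|\le L\|y-y(x)\|$ and $g(x)-\psi(x)\le\frac L2\|y-y(x)\|^2$. As $g$ varies by at most $B\le e^\ell\delta$, we obtain (d). \qed

\subsection{Proof of Lemma~\ref{lem:affine}}
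Let $a$ be the vector on the left side and $\Gamma$ the expression in square brackets. For every $u$, convexity in the first argument and \eqref{eq:two} give
\[
0\le(1-t)f(x,y+u)+tf(x',y+u)-f(z,y+u)\le\Gamma+\ip au+\frac L2\|u\|^2 .
\]
It remains to take $u=-a/L$. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}
Write $v=v(x)$, $s=s(x)$ and $Q=\frac1k\Xi^\top\Xi$, where $\Xi$ has rows $\xi_j^\top$. By \eqref{eq:two} and the choice of $\tau$, we have $\|\hat v-Qv\|\le\omega$. Also $\E Qv=v$ and $\E\|Qv\|^2=(1+\frac{d+1}k)\|v\|^2$. The two moment bounds follow.

Let $y$ be admissible. We first construct a finite net for $\mathcal A$. Put $V=\sup_{x'\in\X}\|v(x')\|$ and $\Omega=\max_\X\psi-\min_\X\psi$. By Lemma~\ref{lem:basic}(d) and \eqref{eq:poly},
\[
V\le e^\ell\omega,\qquad \sqrt{L\Omega}\le e^\ell\omega .
\]
Let $t=e^{-6\ell}$, and let $x_1,x_2\in\X_0$ satisfy $\|x_1-x_2\|\le te^{-\ell}$. Since $\X_0+e^{-\ell}\mathcal B_1\subseteq\X$, we can write $x_2=(1-t)x_1+tx_3$ with $x_3\in\X$. Thus $\psi(x_2)-\psi(x_1)\le t\Omega$, and by symmetry $|\psi(x_2)-\psi(x_1)|\le t\Omega$. The square bracket in Lemma~\ref{lem:affine} is then at most $2t\Omega$ for this triple, so
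\[
\|v(x_2)-v(x_1)\|\le2tV+2\sqrt{tL\Omega}\le4e^{-2\ell}\omega .
\]
Take an $e^{-7\ell}$-net of $\X_0\subset\mathcal B_{n+1}$ and an $e^{-3\ell}$-net of $[-1,1]$. They generate an $e^{-\ell}\omega$-net $\mathcal A'$ of $\mathcal A$ with $e^{O(n\ell)}$ elements.

We use standard Gaussian estimates \cite{versh}. For fixed $a'$, the quantity $\ip{a'}{Qv}$ is an average of $k$ independent products of two Gaussian variables. By Bernstein's inequality,
\[
|\ip{a'}{Qv-v}|\le\frac\alpha2\|a'\|\|v\|
\]
except with probability $2e^{-c_0\alpha^2k}$, where $c_0>0$ is absolute. Each of the bounds $\|\Xi\|\le\sqrt d+2\sqrt k$ and $\|\Xi v\|\le2\sqrt k\|v\|$ fails with probability at most $2e^{-c_0k}$. If $C_2$ is large enough, then with probability at least $1-e^{-\ell}$ all these inequalities hold, for all $a'\in\mathcal A'$ simultaneously.

In that case $\|\hat v\|\le(4+2\sqrt{d/k})\|v\|+\omega\le5\sqrt{1+d/k}\,s$. Given $a\in\mathcal A$, choose $a'\in\mathcal A'$ with $\|a-a'\|\le e^{-\ell}\omega$. Using $\omega\le\alpha s/2$ and \eqref{eq:poly}, we get
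\[
|\ip a{\hat v-v}|\le\alpha\|a'\|s+6e^{-\ell}\sqrt{1+d}\;\omega s\le\alpha(\|a\|+\omega)s .
\]
So $\hat v$ is accurate. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}
We use the isotropic coordinates, in which $c=0$. Almost surely $\bar\varphi$ is differentiable at $z$. Let $p=\nabla\bar\varphi(z)$. Convexity gives $\pm h\ip p{b_i}\le D_i^\pm+2\Delta$. Hence $|\ip{p-q}{b_i}|\le(D_i^++D_i^-+4\Delta)/(2h)$, and
\begin{equation}\label{eq:pq}
\|p-q\|\le W .
\end{equation}

\noindent\emph{Step 1: an accepted trial gives a correct cut.}
Let $x\in K\setminus K'$. Then $\ip q{x-z}\ge\|q\|/8$, also when $q=0$, and $\|x-z\|\le n+2$. By the two acceptance tests and \eqref{eq:pq},
\[
\bar\varphi(x)\ge\bar\varphi(z)+\ip q{x-z}-(n+2)W\ge\bar\varphi(0)-4\Delta-\frac{6(n+2)\sqrt n\,\Delta}h .
\]
This implies the required inequality. It remains to show that a trial is accepted with probability at least $0.22$, because $0.78^{5\ell}\le e^{-\ell}$.

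\medskip\noindent\emph{Step 2: the second difference is small in a typical direction.}
Put $H=2\ell h$ and
\[
\Gamma_z(\xi)=\bar\varphi(z+\xi)+\bar\varphi(z-\xi)-2\bar\varphi(z).
\]
Let $b$ be a uniformly random unit vector independent of $z$. Define $D(z)=\bar\varphi(z+Hb)-\bar\varphi(z)$ and $\chi(t)=\operatorname{arsinh}(t/\Delta)$. By convexity,
\[
D(z-Hb)\le H\ip pb\le D(z),\qquad D(z)-D(z-Hb)=\Gamma_z(Hb).
\]
So the random variable $Y=\chi(D(z))-\chi(D(z-Hb))$ is non-negative.

The bound on the variation of $\bar\varphi$ gives $|\chi(D(\cdot))|\le3\ell$. For fixed $b$, the total variation distance between the laws of $z$ and $z-Hb$ is at most $H$ times the ratio of the volume of a central section of $\mathcal B_{1/8}$ to the volume of $\mathcal B_{1/8}$. This is at most $8H\sqrt n$. Hence $\E Y\le48\ell H\sqrt n$, and with probability at least $0.98$,
\[
Y\le\eta:=2400\,\ell H\sqrt n=\frac{4.8\cdot10^{-4}}{n\ell}.
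\]
If $t_1\le t\le t_2$ and $\chi(t_2)-\chi(t_1)\le\eta\le1$, the mean value theorem for $\sinh$ gives
\[
t_2-t_1\le e\eta\Delta\cosh\chi(t)\le3\eta(|t|+\Delta).
\]
By Chebyshev's inequality, $|\ip pb|\le8\|p\|/\sqrt n$ with probability at least $0.98$. Thus, with probability at least $0.96$,
\begin{equation}\label{eq:typ}
\Gamma_z(Hb)\le\gamma(z):=\frac{24\eta H\|p\|}{\sqrt n}+3\Delta .
\end{equation}
Call $z$ \emph{regular} if \eqref{eq:typ} has conditional probability at least $0.8$ given $z$. By Markov's inequality, $z$ is regular with probability at least $0.8$.

\medskip\noindent\emph{Step 3: passing to all basis vectors.}
Borell's lemma \cite{borell} states that if $\nu$ is a log-concave probability measure and $A$ is a symmetric convex set with $\nu(A)>1/2$, then
\[
1-\nu(tA)\le\nu(A)\Big(\frac{1-\nu(A)}{\nu(A)}\Big)^{(t+1)/2}\qquad(t\ge1).
\]
Fix a regular $z$. Let $\nu$ be uniform on $\mathcal B_H$, and let $A=\{\xi\in\mathcal B_H:\Gamma_z(\xi)\le\gamma(z)\}$. This set is symmetric and convex. It contains the segment $[0,Hb]$ whenever \eqref{eq:typ} holds, so $\nu(A)\ge0.8$ and $1-\nu(\ell A)\le2^{-\ell-1}$.

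If $hb\notin A$, then $tb\notin\ell A$ for all $t\ge H/2$. Under $\nu$, the norm is independent of the direction and is at least $H/2$ with probability at least $1/2$. Therefore $\mathbb P(hb\notin A)\le2^{-\ell}$. By the union bound, all the vectors $hb_i$ lie in $A$ with probability at least $1-n2^{-\ell}\ge0.9$.

In this case $0\le D_i^++D_i^-+4\Delta\le\gamma(z)+8\Delta$ for all $i$. Together with \eqref{eq:pq}, this gives
\[
W\le24\eta\ell\|p\|+\frac{5.5\sqrt n\,\Delta}h\le\frac{\|q\|+W}{16(n+2)}+\frac{5.5\sqrt n\,\Delta}h ,
\]
which implies the second acceptance test. So that test is passed with probability at least $0.72$. The first test is passed whenever $\bar\varphi(z)\ge\bar\varphi(0)$. This holds for at least one of the points $\pm z$, so it has probability at least $1/2$. Both tests are therefore passed with probability at least $0.22$. \qed

\subsection{Proof of Theorem~\ref{th:resp}}
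Each of the $20n\ell$ iterations makes $O(n\ell)$ calls. Consider an iteration $j$ in which $\hat v$ is accurate. Write $c=c_j$, $v=v(c)$, $s=s(c)$, $\Delta=\ell LT_j/\lambda$, and
\[
\varphi_0(x)=\psi(x)+\frac{\ip{v(x)}{\hat v}}\lambda .
\]
By \eqref{eq:two} and the choice of $\tau$, we have $|\varphi-\varphi_0|\le L\delta/\lambda\le Ls^2/\lambda^2$. Inequality \eqref{eq:acc} with $a=v$ then gives
\begin{equation}\label{eq:T}
|\lambda T_j-s^2|\le3\alpha s^2 .
\end{equation}

\noindent\emph{Step 1: Lemma~\ref{lem:cut} applies.}
Let $x,x'\in\X_0$, $t\in[0,1]$ and $z=(1-t)x+tx'$. The vector $a=(1-t)v(x)+tv(x')-v(z)$ belongs to $\mathcal A$. By Lemma~\ref{lem:affine}, \eqref{eq:acc} and $\omega\le Ls/\lambda$,
\[
(1-t)\varphi_0(x)+t\varphi_0(x')-\varphi_0(z)\ge\frac{\|a\|^2}{2L}-\frac{(2\|a\|+\omega)s}\lambda\ge-\frac{3Ls^2}{\lambda^2}.
\]
Splitting a convex combination of $k$ points into two groups recursively, we see that $\varphi_0$ satisfies Jensen's inequality for $k$ points with error at most $3\lceil\log_2k\rceil Ls^2/\lambda^2$.

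Let $\bar\varphi$ be the convex envelope of $\varphi_0$ on $\X_0$. By Carath\'eodory's theorem, it is the infimum over convex combinations of $n+2$ points. Hence
\[
0\le\varphi_0-\bar\varphi\le3\lceil\log_2(n+2)\rceil\frac{Ls^2}{\lambda^2}.
\]
By \eqref{eq:poly} and \eqref{eq:T}, both $\varphi_0-\bar\varphi$ and $|\varphi-\bar\varphi|$ are at most $\Delta$. Lemma~\ref{lem:basic}(d) and the bound on $\|\hat v\|$ show that $\varphi_0$, and hence $\bar\varphi$, varies by at most $O(\kappa\sqrt d\,e^\ell\delta)$. Since $\Delta\ge L\delta/\lambda$, this is at most $e^{2\ell}\Delta$.

By Lemmas~\ref{lem:sketch} and~\ref{lem:cut}, except with probability $40n\ell e^{-\ell}\le e^{-\ell/2}$, all estimates are accurate and the conclusion of Lemma~\ref{lem:cut} holds in every iteration. We assume this from now on.

\medskip\noindent\emph{Step 2: removed points have large values of $P$.}
Let $x\in K_j\setminus K_{j+1}$. By the choice of $\lambda$,
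\[
\varphi_0(x)\ge\varphi_0(c)-(2\cdot10^8n^3\ell^3+1)\Delta\ge\varphi_0(c)-\frac{\alpha s^2}\lambda .
\]
Put $a=v(x)-v\in\mathcal A$. By \eqref{eq:acc} and $\omega\le s$,
\[
\lambda\big(\psi(x)-\psi(c)\big)\ge-\ip a{\hat v}-\alpha s^2\ge-\ip av-\alpha\|a\|s-2\alpha s^2 .
\]
Lemma~\ref{lem:basic}(a) and $L\le\alpha\lambda$ now give
\begin{align*}
2\lambda\big(P(x,y)-\psi(c)\big)&\ge(1-\alpha)\|v+a\|^2-2\ip av-2\alpha\|a\|s-4\alpha s^2\\
&\ge\|v\|^2+(1-3\alpha)\|a\|^2-7\alpha s^2\\
&\ge(1-7\alpha)s^2-\lambda\delta .
\end{align*}
By \eqref{eq:T},
\begin{equation}\label{eq:S}
(1-13\alpha)s^2\le2\lambda\big(S_j-\psi(c)\big)\le(1-7\alpha)s^2 .
\end{equation}
Consequently $P(x,y)\ge S_j-\delta/2$.

\medskip\noindent\emph{Step 3: the volume argument.}
Let $\bar x$ minimize $P(\cdot,y)$ on $\X_0$. By convexity and Lemma~\ref{lem:basic}(a),(d), we have $P(\cdot,y)\le\Phi(y)+\delta/2$ on the set $(1-e^{-2\ell})\bar x+e^{-2\ell}\X_0$. Its volume is $e^{-2n\ell}\vol\X_0$, which exceeds $0.9^{20n\ell}\vol\X_0$. So one of its points is removed in some iteration, and Step 2 gives $\min_jS_j\le\Phi(y)+\delta$. Since $13\alpha\le1/400$ and $s\ge\|v\|$, the left inequality in \eqref{eq:S} shows that the output satisfies \eqref{eq:resp}. \qed

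\subsection{Proof of Theorem~\ref{th:ascent}}
Write $v=v(x)$ and $s=s(x)$. The function $f(x',y+u)-\frac\lambda2\|u\|^2$ has a saddle point in $(x',u)\in\X_0\times\R^d$, with value $\Phi(y)$. Let $u_*$ be its second component. By concavity,
\begin{equation}\label{eq:cert}
\psi(x')+\ip{v(x')}{u_*}\ge f(x',y+u_*)\ge\Phi(y)+\frac\lambda2\|u_*\|^2\qquad(x'\in\X_0).
\end{equation}
Put $r=\|\lambda u_*-v\|$. For $x'=x$, inequality \eqref{eq:cert} reads $\Phi(y)\le\psi(x)+(\|v\|^2-r^2)/(2\lambda)$. Comparing this with \eqref{eq:resp}, we obtain
\begin{equation}\label{eq:r}
r^2\le\frac{\|v\|^2}{400}+2\lambda\delta .
\end{equation}

Fix any $x'\in\X_0$. Let $a=v(x')$, and let $b$ be a unit vector with $\ip ab=\|a\|$. We bound $P(x',y+\hat v/\lambda)$ from below by using the shift
\[
u=u_*-\frac v\lambda+\frac{\alpha s}\lambda\,b .
\]
The total displacement from $y$ is $p=\hat v/\lambda+u$. Although $\hat v-v$ may be long, the short correction along $b$ compensates for it in the linear term. Indeed, by \eqref{eq:acc},
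\[
\ip ap=\ip a{u_*}+\frac{\ip a{\hat v-v}+\alpha s\|a\|}\lambda\ge\ip a{u_*}-\frac{\alpha s^2}\lambda .
\]
From \eqref{eq:two} and \eqref{eq:cert},
\begin{align*}
P\Big(x',y+\frac{\hat v}\lambda\Big)&\ge f(x',y+p)-\frac\lambda2\|u\|^2\\
&\ge\Phi(y)+\frac\lambda2\|u_*\|^2-\frac{\alpha s^2}\lambda-\frac L2\|p\|^2-\frac\lambda2\|u\|^2 .
\end{align*}
The long vector $p$ appears here with the coefficient $L$ and not $\lambda$. Since $\|\hat v\|^2\le25\beta s^2$ and $\lambda\ge2500\beta L$,
\[
\frac L2\|p\|^2+\frac\lambda2\|u\|^2\le\frac{L\|\hat v\|^2}{\lambda^2}+\lambda\|u\|^2\le\frac{0.01s^2+2r^2+2\alpha^2s^2}\lambda .
\]
Also $\lambda^2\|u_*\|^2\ge(\|v\|-r)^2\ge0.9\|v\|^2-9r^2$. Using \eqref{eq:r}, we conclude that
\[
P\Big(x',y+\frac{\hat v}\lambda\Big)-\Phi(y)\ge\frac{0.45\|v\|^2-6.5r^2-0.011s^2}\lambda\ge\frac{0.42\|v\|^2}\lambda-14\delta .
\]
Finally, $\Phi(y)\ge\psi(x)+0.49\|v\|^2/\lambda-\delta$ by \eqref{eq:resp}. Taking the minimum over $x'\in\X_0$ completes the proof. \qed

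\end{document}
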